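# The cost of Goldstein solutions for non-Lipschitzian pseudo-monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many operator evaluations are needed to find a $(\delta,\varepsilon)$-solution, in the sense of Goldstein, of a pseudo-monotone variational inequality in a Hilbert space. The operator has a modulus $\omega$ that need not vanish at zero, so it may be discontinuous. Suppose that a solution lies within distance $D$ of the starting point, and let $m$ be the least positive integer with $\omega(\delta/\sqrt m)\le\varepsilon\sqrt m$. We give a deterministic extragradient method that knows neither $\omega$ nor $D$ and uses $O(m(1+D^2/\delta^2))$ evaluations. When $\omega(\delta)\ge24\varepsilon$ and $D\ge24\delta$, we prove a lower bound for all randomized methods on a convex cone in $\ell_2$. The bounds agree up to a constant if $\omega(t)/\sqrt t$ is nonincreasing, and up to logarithmic factors for every modulus. In this range, operators bounded by $G$ have worst-case complexity $\Theta(G^2D^2/(\delta^2\varepsilon^2))$.

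**Mathematics Subject Classification.** 47J20, 47H05, 65K15, 68Q25.

**Keywords.** Extragradient method, variational inequality, pseudo-monotone operator, oracle complexity, Goldstein stationarity.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:C\to H$. The variational inequality (VI) asks for $x^*\in C$ with

$$\langle Ax^*,z-x^*\rangle\ge0\quad\forall z\in C.\tag{1.1}$$

Korpelevich's extragradient method [16] solves (1.1) for monotone Lipschitz operators, and Iusem [10] removed the Lipschitz assumption by a line search. Thong and Gibali [21] proved convergence of such methods for operators that are pseudo-monotone in the sense of Karamardian [11], sequentially weakly continuous, and uniformly continuous on bounded sets. Their theorems give no rate. We study what it costs to give up Lipschitz continuity and monotonicity together.

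An accuracy measure must be chosen first. For bounded monotone operators one uses the dual gap, which can be made small at a cost independent of any modulus of continuity. For bounded pseudo-monotone operators this is impossible, both for the dual gap and for the residual (Remark 3.11). We therefore use Goldstein's relaxation [9], which has been standard in nonsmooth nonconvex optimization since [22].

**Definition 1.1.** A point $x\in C$ is a *$(\delta,\varepsilon)$-solution* of (1.1) if there is
$$g\in\operatorname{conv}\{Ay: y\in C,\ \|y-x\|\le\delta\}$$
such that
$$\langle g,z-x\rangle\ge-\varepsilon\|z-x\|\quad\forall z\in C.\tag{1.2}$$

For Lipschitz minimization, the optimal complexity of Goldstein stationarity is known from the upper bound of Cutkosky, Mehta and Orabona [5] and the lower bound of Kornowski [14]. Randomization is essential there. Ding and Yuan [7,8] proved lower bounds exponential in the dimension for deterministic methods, with and without constraints. Convex objectives are treated in [8,15], where lower bounds of order $\varepsilon^{-2}$ appear.

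The closest results for generalized monotone VIs are the following. Dang and Lan [6] obtained an $O(\varepsilon^{-2/\nu})$ residual bound for $\nu$-Hölder operators, which degenerates as $\nu\to0$. Anagnostides et al. [2] gave an algorithm for Lipschitz operators whose cost is polynomial in the dimension. Konnov's combined relaxation methods [13] handle multivalued operators by forming convex combinations of nearby operator values.

Let $\omega$ be a modulus of $A$ (Definition 2.1), let $D$ bound the distance from the starting point to a solution, and put
$$m=m(\omega,\delta,\varepsilon):=\min\{k\ge1:\ k\text{ an integer},\ \omega(\delta/\sqrt k)\le\varepsilon\sqrt k\}.\tag{1.3}$$
We prove the following.

* A deterministic method finds a $(\delta,\varepsilon)$-solution with $O(m(1+D^2/\delta^2))$ evaluations, in any dimension and without continuity (Theorem 3.3).
* If $\omega(\delta)\ge24\varepsilon$ and $D\ge24\delta$, no randomized method does better on a certain unbounded cone in $\ell_2$. This holds up to a constant when $\omega(t)/\sqrt t$ is nonincreasing, and up to logarithms otherwise. The hard operators satisfy all the assumptions of [21] (Theorem 3.6).
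* For bounded operators, the same order is attained with noisy evaluations (Theorem 3.5). For bounded continuous *monotone* operators, the factor $D^2/\delta^2$ can be replaced by $\ln^3(D/\delta)$ (Proposition 4.2).

The main point of the lower bound is that the cost $m$ of roughness and the cost $D^2/\delta^2$ of non-monotonicity multiply. To our knowledge, matching bounds for this problem were not previously available.

Section 2 collects the tools. Section 3 contains the algorithm and the lower bound, and Section 4 works out examples and the comparison with monotone operators.

## 2. Preliminaries

We write $B(x,r)$ for the closed ball, $t_+=\max\{t,0\}$, and $P_C$ for the metric projection. For $u\in H$ and $w\in C$,
$$\langle u-P_Cu,w-P_Cu\rangle\le0,\qquad \|w-u\|^2\ge\|P_Cu-u\|^2+\|w-P_Cu\|^2,\tag{2.1}$$
and $P_C$ is nonexpansive. We also use
$$\left\|\tfrac{a+x}2-p\right\|^2=\tfrac12\|a-p\|^2+\tfrac12\|x-p\|^2-\tfrac14\|x-a\|^2.\tag{2.2}$$

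**Definition 2.1.**

1. $A$ is *pseudo-monotone* if, for all $x,y\in C$, $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$.
2. A point $p\in C$ is a *dual solution* if $\langle Ay,y-p\rangle\ge0$ for all $y\in C$.
3. A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(t)/t$ is nonincreasing. The operator $A$ *has modulus $\omega$* if $\|Ax-Ay\|\le\omega(\|x-y\|)$ for all $x\ne y$ in $C$.

Every solution of a pseudo-monotone VI is a dual solution. A bounded operator has a constant modulus, and a uniformly continuous operator on a convex set has a concave modulus with $\omega(0+)=0$.

An *algorithm* knows $C$, the starting point, $\omega$, $D$, $\delta$ and $\varepsilon$. It evaluates $A$ at points of $C$ and then outputs a point of $C$. Each of these points is a measurable function of a random seed and the earlier answers. Only evaluations are counted.

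The first lemma is a standard estimate for dual extrapolation schemes; compare Nesterov [18].

**Lemma 2.2.** *Let $u_0=a\in C$, $\lambda_i>0$ and $g_i,h_i\in H$. Put*
$$x_i=P_Cu_i,\qquad y_i=P_C(u_i-\lambda_ih_i),\qquad u_{i+1}=u_i-\lambda_ig_i.$$
*Then, for all $p\in C$ and $n\ge0$,*
$$\|x_n-p\|^2\le\|a-p\|^2-2\sum_{i<n}\lambda_i\langle g_i,y_i-p\rangle+\sum_{i<n}\left(\lambda_i^2\|g_i-h_i\|^2-\|x_i-y_i\|^2\right).$$

*Proof.* The function $E_i(w)=\|w-a\|^2+2\sum_{j<i}\lambda_j\langle g_j,w-y_j\rangle$ differs from $\|w-u_i\|^2$ by a constant. By (2.1), for $w\in C$,
$$E_i(w)\ge E_i(x_i)+\|w-x_i\|^2\tag{2.3}$$
and
$$E_i(w)+2\lambda_i\langle h_i,w-y_i\rangle\ge E_i(y_i)+\|w-y_i\|^2.$$
Therefore
$$\begin{aligned}E_{i+1}(w)&\ge E_i(x_i)+\|y_i-x_i\|^2+\|w-y_i\|^2+2\lambda_i\langle g_i-h_i,w-y_i\rangle\\&\ge E_i(x_i)+\|y_i-x_i\|^2-\lambda_i^2\|g_i-h_i\|^2.\end{aligned}$$
Take $w=x_{i+1}$ and sum over $i<n$, using $E_0(x_0)=0$. Then apply (2.3) with $i=n$ and $w=p$. □

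The second lemma builds pseudo-monotone operators from nested convex sets.

**Lemma 2.3.** *Let $F_t$, $0\le t\le N$, be differentiable convex functions on $\mathbb R^N$. Suppose that, for each $z\in\mathbb R^N_+$, the map $t\mapsto F_t(z)$ is continuous and nondecreasing with $F_0(z)=0$. Let $t(z)$ be the least $t$ with $F_t(z)=1$, and put $t(z)=N$ if there is none. Then $Wz:=\nabla F_{t(z)}(z)$ is pseudo-monotone on $\mathbb R^N_+$.*

*Proof.* Suppose $\langle Wz,z'-z\rangle\ge0$, and write $t=t(z)$, $t'=t(z')$. Convexity gives $F_t(z')\ge F_t(z)$. Since $F_t(z)=1$ or $t=N$, we get $t'\le t$.

If $t'=t$, monotonicity of $\nabla F_t$ gives $\langle Wz',z'-z\rangle\ge0$. If $t'<t$, then $F_{t'}(z')=1\ge F_{t'}(z)$, and convexity gives the same inequality. □

For $w\in\mathbb R^N_+$, define its *truncation* $[w]\in\mathbb R^N_+$ by
$$\sum_{k\le l}[w]_k=\min\Big\{1,\sum_{k\le l}w_k\Big\},\qquad l=1,\dots,N.\tag{2.4}$$
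Thus entries are kept from left to right until their sum reaches one. Squares, square roots and exponentials of vectors are taken coordinatewise.

**Lemma 2.4.**

(i) *For $r,r'\in\mathbb R^N_+$, we have $\big\|\sqrt{[r^2]}-\sqrt{[r'^2]}\big\|\le2\|r-r'\|^{1/2}$.*

(ii) *The map $\zeta\mapsto[e^{-\zeta}]/\|[e^{-\zeta}]\|$ is $\sqrt2$-Lipschitz on $\mathbb R^N$.*

*Proof.* Let the argument move along a segment. The partial sums of $r^2$ and of $e^{-\zeta}$ are convex along it. Hence the segment splits into finitely many pieces on each of which the first index $q$ with partial sum at least one is constant. If there is no such index, put $q=N+1$ and omit coordinate $q$ below. Truncation is continuous, so it suffices to bound derivatives on each piece.

(i) The derivative of $[r^2]$ has entries $2r_l\dot r_l$ for $l<q$, minus their sum at $q$, and zero afterwards. Since $\sum_{l<q}r_l^2\le1$, its $\ell_1$-norm is at most $4\|\dot r\|$. Now use $(\sqrt s-\sqrt t)^2\le|s-t|$.

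(ii) The derivative of $\pi=[e^{-\zeta}]$ has entries $-\pi_l\dot\zeta_l$ for $l<q$, minus their sum at $q$, and zero afterwards. Thus $\|\dot\pi\|\le\sqrt2\|\pi\|\|\dot\zeta\|$. The derivative of $\pi/\|\pi\|$ has norm at most $\|\dot\pi\|/\|\pi\|$. □

## 3. Main results

The upper bound uses the following assumptions.

**Condition 3.1.** $C\subset H$ is closed and convex, and $x_0\in C$.

**Condition 3.2.** $A:C\to H$ has a modulus $\omega$.

**Condition 3.3.** There is a dual solution $p$ with $\|x_0-p\|\le D$. In particular, this holds if $A$ is pseudo-monotone and (1.1) has a solution in $B(x_0,D)$.

### 3.1. The upper bound

The method combines dual extrapolation [18] with a line search that has an additive tolerance, as in universal methods [19,20]. Whenever the iterate leaves a small ball, we restart halfway back to its center. This averaging, in the manner of Krasnosel'skii, turns movement into progress toward $p$.

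**Algorithm 3.1.**

**Initialization:** Given $\delta,\varepsilon>0$, put $\rho=\delta/5$, $T=\rho/\varepsilon$ and $\gamma=\rho\varepsilon/8$. Set $a=u=x=x_0$, $\Lambda=0$ and $\lambda=T$.

**Step 1.** Compute $y=P_C(u-\lambda Ax)$. If
$$\lambda^2\|Ax-Ay\|^2\le\tfrac14\|x-y\|^2+\lambda\gamma,\tag{3.1}$$
go to Step 2. Otherwise halve $\lambda$ and repeat Step 1.

**Step 2.** Set $u:=u-\lambda Ay$, $x:=P_Cu$ and $\Lambda:=\Lambda+\lambda$.

**Step 3.**

* If $\|x-a\|>\rho$, *restart*: set $a:=(a+x)/2$, then $u:=a$, $x:=a$, $\Lambda:=0$, and go to Step 1.
* If $\|x-a\|\le\rho$ and $\Lambda\ge T$, stop and return $x$.
* Otherwise go to Step 1.

The restarts divide the run into *rounds*.

**Lemma 3.2.** *Under Conditions 3.1 and 3.2, inequality (3.1) holds whenever $\lambda\le T/(8m)$. Consequently, $\lambda$ is halved at most $4m$ times in the whole run, and Step 2 is executed at most $16m$ times in each round.*

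*Proof.* Let $t=\|x-y\|$; the case $t=0$ is trivial. If $t\le\delta/\sqrt m$, then $\omega(t)\le\varepsilon\sqrt m$, so $\lambda^2\omega(t)^2\le\lambda\gamma$. If $t\ge\delta/\sqrt m$, then $\omega(t)\le\varepsilon mt/\delta$, so $\lambda\omega(t)\le t/40$.

Hence $\lambda>T/(16m)$ throughout the run. Both counts follow, since $\log_2(16m)\le4m$. □

**Theorem 3.3.** *Under Conditions 3.1–3.3, Algorithm 3.1 returns a $(\delta,\varepsilon)$-solution $x$, with $\|x-p\|\le D+\delta/10$, after at most*
$$m\left(6400\,\frac{D^2}{\delta^2}+36\right)$$
*evaluations of $A$.*

*Proof.* **Claim 1.** There are at most $200D^2/\delta^2$ restarts.

Within a round we have $\Lambda\le2T$. Apply Lemma 2.2 to the accepted steps of the round, with $h_i=Ax_i$ and $g_i=Ay_i$. By (3.1) and Condition 3.3, every iterate of the round satisfies
$$\|x-p\|^2\le\|a-p\|^2+\Lambda\gamma\le\|a-p\|^2+\rho^2/4.\tag{3.2}$$
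At a restart, (2.2) shows that the new center $a^+$ satisfies
$$\|a^+-p\|^2\le\|a-p\|^2+\rho^2/8-\rho^2/4.$$
So there are at most $8D^2/\rho^2$ restarts, as claimed. Together with (3.2), this also gives the bound on $\|x-p\|$.

Each accepted step costs two evaluations, and each halving costs one more. By Lemma 3.2, the total is at most $32m(200D^2/\delta^2+1)+4m$.

**Claim 2.** The returned point is a $(\delta,\varepsilon)$-solution.

All iterates $x_i$ of the last round lie in $B(a,\rho)$. By nonexpansiveness of $P_C$ and (3.1),
$$\|y_i-x_{i+1}\|\le\lambda_i\|Ax_i-Ay_i\|\le\tfrac12\|x_i-x_{i+1}\|+\tfrac12\|x_{i+1}-y_i\|+\rho/\sqrt8.$$
Thus $\|y_i-x_{i+1}\|\le3\rho$, and every $y_i$ lies within $5\rho=\delta$ of the returned point $x$.

Put $g=\Lambda^{-1}\sum_i\lambda_iAy_i$. Then $x=P_C(a-\Lambda g)$, so (2.1) gives
$$\langle g,z-x\rangle\ge\Lambda^{-1}\langle a-x,z-x\rangle\ge-\varepsilon\|z-x\|\quad\forall z\in C.\qquad\square$$

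**Remark 3.4.** Estimate (3.2) does not use the modulus, and every trial point satisfies $\|y-x\|\le T\|Ax\|$. If $A$ is bounded on bounded sets, all evaluations therefore take place in a bounded set, and a modulus is needed only there. This covers the operators of [21].

Moreover, (1.2) implies $\langle Ax,z-x\rangle\ge-(\varepsilon+\omega(\delta))\|z-x\|$. For a Hölder operator, choosing $\omega(\delta)=\varepsilon$ gives $m=1$ and recovers the order obtained in [6].

The restart also tolerates noise. Suppose that an evaluation at $x$ returns a vector $g$ whose mean, conditional on the past, is $Ax$, and whose conditional second moment is at most $G^2$. Put
$$M=\lceil96G^2/\varepsilon^2\rceil,\qquad R=\lceil128D^2/\delta^2\rceil,\qquad\lambda=\delta/(\varepsilon M).$$
A round with center $a$ computes $x_i=P_C(a-\lambda\sum_{j<i}g_j)$, where $g_j$ is sampled at $x_j$. It ends at the first index $\tau$ with $\|x_\tau-a\|>\delta/2$ or $\tau=M$. The next center is $(a+x_\tau)/2$.

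**Theorem 3.5.** *Assume Conditions 3.1 and 3.3 and this oracle. Run $R$ rounds from the starting point and return the last point of a uniformly chosen round. This uses at most $RM$ evaluations and gives a $(\delta,\varepsilon)$-solution with probability at least $3/4$.*

*Proof.* Apply Lemma 2.2 with $h_i=0$, so that $y_i=x_i$. Since $\tau\le M$ is a stopping time, taking expectations and using (2.2) gives
$$\mathbb E\|a^+-p\|^2\le\mathbb E\|a-p\|^2+\tfrac12\lambda^2MG^2-\tfrac{\delta^2}{16}\,\mathbb P(\|x_\tau-a\|>\delta/2).$$
Summing over the rounds shows that the chosen round leaves its ball with probability at most $16D^2/(R\delta^2)+8G^2/(M\varepsilon^2)$.

The stopped martingale $\sum_{i<\tau}(g_i-Ax_i)$ has second moment at most $MG^2$. Its norm therefore exceeds $M\varepsilon/2$ with probability at most $4G^2/(M\varepsilon^2)$.

These two probabilities add up to at most $1/4$. Outside both events, $\tau=M$ and all $x_i$ lie in $B(x_M,\delta)$. By (2.1), the mean of the $g_i$ satisfies (1.2) at $x_M$ with $\varepsilon/2$. Hence the mean of the $Ax_i$ satisfies it with $\varepsilon$. □

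### 3.2. The lower bound

**Theorem 3.6.** *There is an absolute constant $c>0$ with the following property. Let $\omega$ be a modulus, let $\omega(\delta)\ge24\varepsilon$ and $D\ge24\delta$, and put*

(a) *$Q=c\,m\,D^2/\delta^2$, if $\omega(t)/\sqrt t$ is nonincreasing;*

(b) *$Q=\dfrac{c\,m\,D^2/\delta^2}{\ln^2(2m)\ln^2(D/\delta)}$, for an arbitrary modulus.*

*There is a closed convex cone $C\subset\ell_2$ such that, for every $\eta>0$ and every algorithm making fewer than $Q$ evaluations, there is $A:C\to\ell_2$ for which:*

1. *$A$ is pseudo-monotone, uniformly continuous and sequentially weakly continuous, has modulus $\omega$, and is bounded by $\omega(\delta)$;*
2. *$Ap=0$ for some $p\in C$ within distance $D$ of the starting point $0$;*
3. *the output is a $(\delta,\varepsilon)$-solution with probability at most $\eta$.*

As in the classical lower bounds [3,17], each evaluation will reveal one hidden coordinate. We need about $mD^2/\delta^2$ such coordinates, each of size about $\delta/\sqrt m$.

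The obstacle is that a displacement much shorter than $\delta$ can reset any one of them. An algorithm could then collect many old, nearly orthogonal operator values in a single ball, and their average would be small. We prevent this through the feasible set. Each block of small coordinates receives a large *label* coordinate, and resetting a member of the block requires resetting its label.

**The feasible set.** Fix positive integers $b$ and $n$, to be chosen later. Let $\mathcal S$ be the countable family of $b$-element subsets of $\mathbb N$. We identify $\ell_2$ with $\ell_2(\mathbb N)\oplus\ell_2(\mathcal S)$, with points $x=(\xi,v)$ and unit vectors $e_k$, $f_S$. Define
$$C=\{(\xi,v):\ 0\le v_S\le\sqrt b\,\xi_k\ \text{ whenever }k\in S\in\mathcal S\}.\tag{3.3}$$
This is a closed convex cone, and it is known to the algorithm.

The hidden data are indices $k_1<\dots<k_{nb}$, split into consecutive blocks $S_1,\dots,S_n$ of size $b$. The vectors
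$$d_i=f_{S_i}+b^{-1/2}\sum_{k\in S_i}e_k$$
belong to $C$, are orthogonal, and have norm $\sqrt2$.

**The operator.** Put
$$(\beta,\kappa)=(\tfrac12,1)\ \text{ in case (a)},\qquad(\beta,\kappa)=(1,1+\ln b)\ \text{ in case (b)},\qquad\sigma=\kappa\sqrt b.$$
Let $N=n(b+1)$. Define $L:\ell_2\to\mathbb R^N$ by listing $n$ blocks in order. The $i$th block consists of $\sigma\xi_k$ for $k\in S_i$, in increasing order of $k$, followed by the label $v_{S_i}$.

Then $\|L\|=\sigma$ and $LC\subset\mathbb R^N_+$. The vector $Ld_i$ is supported on block $i$, where its entries are at least one. For $x\in C$,
$$\sigma\xi_k\ge\kappa v_{S_i}\qquad(k\in S_i).\tag{3.4}$$

We define $U:\mathbb R_+^N\to\mathbb R^N$ as follows.

In case (a), let $c_l=3$ at label positions and $c_l=2$ elsewhere. Put
$$r_l(z)=(c_l-z_l)_+,\qquad Uz=-\sqrt{[r(z)^2]}.$$

In case (b), put
$$\pi(z)=[e^{2-z}],\qquad\chi(z)=\min\Big\{1,\Big(1+\ln\sum_le^{2-z_l}\Big)_+\Big\},\qquad Uz=-\chi(z)\frac{\pi(z)}{\|\pi(z)\|}.$$

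In both cases, set $A_0x=\sigma^{-1}L^*U(Lx)$ for $x\in C$.

**Lemma 3.7.** *The operator $A_0$ is pseudo-monotone and sequentially weakly continuous. It satisfies $\|A_0x\|\le1$ and*
$$\|A_0x-A_0y\|\le3\min\{1,\sigma\|x-y\|\}^{\beta}.\tag{3.5}$$
*It vanishes at $p_0=s\sum_id_i$, where $s=3$ in case (a) and $s=3+\ln(2n)$ in case (b).*

*Proof.* Let $\theta_l(t)=\min\{1,(t-l+1)_+\}$. Apply Lemma 2.3 with
$$F_t(z)=\sum_l(\theta_l(t)c_l-z_l)_+^2\ \text{ in (a)},\qquad F_t(z)=\sum_l\theta_l(t)e^{2-z_l}\ \text{ in (b)}.$$
The summands are switched on one after another. At $t=t(z)$ they therefore form the vector $[r(z)^2]$ in (a) and $\pi(z)$ in (b). Hence $W=2U$ in (a), and $W=-\pi$ in (b).

In (b), $U$ is a nonnegative multiple of $W$, so the implication defining pseudo-monotonicity holds at every $z$ with $\chi(z)>0$. Suppose $\chi(z)=0$ and $\chi(z')>0$. Then $F_{t(z')}(z')>e^{-1}\ge F_{t(z')}(z)$, and convexity gives $\langle Uz',z'-z\rangle\ge0$. If $\chi(z')=0$, this inequality is trivial.

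Thus $U$ is pseudo-monotone in both cases. So is $A_0$, because $\sigma\langle A_0x,y-x\rangle=\langle U(Lx),Ly-Lx\rangle$.

We have $\|Uz\|\le1$. By Lemma 2.4, $U$ is $\frac12$-Hölder with constant $2$ in (a). In (b), $\chi$ is $1$-Lipschitz, so $U$ is $(1+\sqrt2)$-Lipschitz. This proves (3.5). Weak continuity follows because $L$ has finite rank.

Finally, $r(Lp_0)=0$ in (a). In (b),
$$\sum_le^{2-(Lp_0)_l}=ne^{2-s}(1+b^{1-s})\le e^{-1},$$
so $\chi(Lp_0)=0$. □

The next lemma is the central estimate. Its constant does not depend on the number of blocks.

**Lemma 3.8.** *Let $x=(\xi,v)\in C$ satisfy $\sigma\xi_{k_{nb}}\le1$. There is $d\in C\setminus\{0\}$ such that*
$$\langle A_0y,d\rangle\le-\frac{\|d\|}{7\sigma}\qquad\forall y\in C\cap B(x,\tfrac14).$$

*Proof.* By (3.4), $v_{S_n}(x)\le1$. We shall take $d=\sum_iw_id_i$, where $w\in\mathbb R_+^n$ depends only on $x$. For any such $w$ we have $d\in C$, $\|d\|=\sqrt2\|w\|$, and
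$$-\sigma\langle A_0y,d\rangle\ge\sum_iw_i\sum_{l\in\text{block }i}|U_l(Ly)|.\tag{3.6}$$

**Case (a).** Put $\alpha_i(y)=(3-v_{S_i}(y))_+\in[0,3]$. The map $\alpha$ is nonexpansive, and $\alpha_n(x)\ge2$. Let $q$ be the least index with $\sum_{i\le q}\alpha_i(x)^2\ge4$, and take
$$w=(\alpha_1(x),\dots,\alpha_q(x),0,\dots,0).$$
Then $4\le\|w\|^2\le13$.

For $y\in C\cap B(x,\frac14)$ we have $\sum_{i\le q}\alpha_i(y)^2>1$. So $U(Ly)$ is a unit vector supported on the first $q$ blocks. Let $t_i$ be the Euclidean norm of its $i$th block.

We claim that $t_i\le\alpha_i(y)$. This is clear if $\alpha_i(y)\ge1$. Otherwise $v_{S_i}(y)>2$, and (3.4) shows that $r_l(Ly)=0$ at every non-label position of block $i$. Only the label contributes, and it contributes at most $\alpha_i(y)$.

The right side of (3.6) is therefore at least
$$\sum_{i\le q}w_it_i\ge\sum_{i\le q}\alpha_i(y)t_i-\tfrac14\ge\sum_{i\le q}t_i^2-\tfrac14=\tfrac34\ge\frac{\sqrt{26}}7\ge\frac{\|d\|}7.$$

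**Case (b).** Put
$$\Psi_i(y)=\sum_{l\in\text{block }i}e^{2-(Ly)_l},\qquad\zeta_i(y)=(-\ln\Psi_i(y))_+.$$
Suppose $y\in C$ and $\Psi_i(y)<1$. Then $v_{S_i}(y)>2$. By (3.4), each non-label summand of $\Psi_i(y)$ is at most $e^{-2(\kappa-1)}\Psi_i(y)=b^{-2}\Psi_i(y)$. Since $\kappa\le b$,
$$\|\nabla\Psi_i(y)\|^2\le(1+\sigma^2b^{-3})\Psi_i(y)^2\le2\Psi_i(y)^2.$$
Integrating along segments in $C$ shows that $\zeta_i$ is $\sqrt2$-Lipschitz in the coordinates of its own block. The blocks are disjoint, so $\zeta:C\to\mathbb R^n$ is $\sqrt2$-Lipschitz.

By (2.4), the vector of block sums of $\pi(Ly)$ is
$$\Pi(y)=[\Psi(y)]=[e^{-\zeta(y)}].$$
Lemma 2.4(ii) shows that $\Pi/\|\Pi\|$ is $2$-Lipschitz on $C$. Take $w=\Pi(x)/\|\Pi(x)\|$.

For $y\in C\cap B(x,\frac14)$ we have $v_{S_n}(y)\le5/4$, so $\chi(Ly)=1$. Also $\|\pi(Ly)\|\le\|\Pi(y)\|$. The right side of (3.6) is thus at least
$$\Big\langle w,\frac{\Pi(y)}{\|\Pi(y)\|}\Big\rangle\ge1-2\|x-y\|\ge\tfrac12\ge\frac{\|d\|}7.\qquad\square$$

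**Lemma 3.9.** *Consider an algorithm on $C$ with queries $x^1,\dots,x^{nb-1}$ and output $x^{nb}$, and let $\eta>0$. The hidden indices can be chosen so that, when the algorithm is run on $A_0$, with probability at least $1-\eta$,*
$$\sigma\xi_{k_j}(x^j)\le1\qquad(j=1,\dots,nb).\tag{3.7}$$

*Proof.* Let $l$ be the position of $\sigma\xi_{k_j}$ in $z=Lx$. If $z_l\le1$, the $l$th entry of the vector being truncated is at least one, and $\chi(z)=1$ in case (b). Hence
$$Uz=U(z_1,\dots,z_{l-1},0,\dots,0),$$
and the vector on the right has no nonzero entries after position $l$. Define
$$A^{(j)}x=\sigma^{-1}L^*U(z_1,\dots,z_{l-1},0,\dots,0).$$
This continuous operator is determined by $k_1,\dots,k_j$. It agrees with $A_0$ at every $x\in C$ with $\sigma\xi_{k_j}(x)\le1$.

Simulate the algorithm, answering its $j$th query by $A^{(j)}$. The random point $x^j$ of this simulation is defined once $k_1,\dots,k_{j-1}$ are fixed. Since $x^j\in\ell_2$, we have $\xi_k(x^j)\to0$ as $k\to\infty$ for every seed. We may therefore fix a nonrandom $k_j>k_{j-1}$ with
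$$\mathbb P(\sigma\xi_{k_j}(x^j)>1)\le\eta/(nb).$$
With probability at least $1-\eta$, the simulation satisfies (3.7). On this event, induction on $j$ shows that it coincides with the run on $A_0$. □

*Proof of Theorem 3.6.* Let $\sigma_*=\max\{1,\sqrt{m-1}/24\}$, so that $m/577\le\sigma_*^2\le m$. Choose the largest $b$ with $\sigma\le\sigma_*$, and the largest $n$ with $4\delta\|p_0\|\le D$. The values $b=1$ and $n=1$ are admissible, the latter because $D\ge24\delta$. Define
$$Ax=8\sigma\varepsilon\,A_0\Big(\frac x{4\delta}\Big),\qquad p=4\delta p_0.$$

**Claim 1.** Properties 1 and 2 hold.

We first show that
$$\omega(\delta/\sigma)\ge24\sigma\varepsilon.\tag{3.8}$$
For $\sigma=1$ this is a hypothesis. Otherwise $24\sigma\le\sqrt{m-1}$, and minimality of $m$ gives
$$\omega(\delta/\sigma)\ge\omega(\delta/\sqrt{m-1})>\varepsilon\sqrt{m-1}\ge24\sigma\varepsilon.$$
In particular, $\|Ax\|\le8\sigma\varepsilon\le\omega(\delta)$.

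In both cases $\omega(t)/t^\beta$ is nonincreasing. For $t=\|x-y\|>0$, inequalities (3.5) and (3.8) give
$$\|Ax-Ay\|\le\omega(\delta/\sigma)\min\{1,\sigma t/\delta\}^\beta\le\omega(t).$$
The remaining assertions follow from Lemma 3.7.

**Claim 2.** Property 3 holds for algorithms with fewer than $nb$ evaluations.

After rescaling and adding unused queries, apply Lemmas 3.9 and 3.8. With probability at least $1-\eta$, the output $x$ admits $d\in C\setminus\{0\}$ with
$$\langle Ay,d\rangle\le-\tfrac87\varepsilon\|d\|\qquad\forall y\in C\cap B(x,\delta).$$
Every convex combination $g$ of these values violates (1.2) at $z=x+d\in C$.

**Claim 3.** We have $nb\ge Q$ if $c$ is small enough.

In case (a), $b=\lfloor\sigma_*^2\rfloor\ge m/1154$ and $n=\lfloor D^2/(288\delta^2)\rfloor\ge D^2/(576\delta^2)$.

In case (b), maximality gives
$$(b+1)(1+\ln(b+1))^2>\frac m{577},\qquad32(n+1)(3+\ln(2n+2))^2>\frac{D^2}{\delta^2}.$$
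Since $1\le b\le m$ and $1\le n\le D^2/\delta^2$, there is an absolute $c'>0$ such that
$$b\ge\frac{c'm}{\ln^2(2m)},\qquad n\ge\frac{c'D^2}{\delta^2\ln^2(D/\delta)}.\qquad\square$$

If pseudo-monotonicity is weakened to Condition 3.3, the constraint can be removed.

**Corollary 3.10.** *Let $\omega(\delta)\ge24\varepsilon$ and $D\ge48\delta$. With a smaller $c$, the lower bounds (a) and (b) hold for the feasible set $\ell_2$ and the class of operators satisfying Conditions 3.2 and 3.3.*

*Proof.* Apply Theorem 3.6 with radius $2\delta$ and modulus $\omega(t/2)$. This leaves $m$ unchanged. Define $\mathcal R(\xi,v)=(\xi',v_+)$ by
$$\xi_k'=\max\Big\{\xi_k,\ b^{-1/2}\sup_{S\ni k}(v_S)_+\Big\}.$$
Differences satisfy $|\Delta\xi'_k|^2\le|\Delta\xi_k|^2+b^{-1}\sum_{S\ni k}|\Delta v_S|^2$. Thus $\mathcal R$ maps $\ell_2$ into the cone (3.3) and is $2$-Lipschitz, so $A\circ\mathcal R$ has modulus $\omega$.

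Both $A\mathcal Rx$ and $x-\mathcal Rx$ have nonpositive coordinates. Hence
$$\langle A\mathcal Rx,x-p\rangle\ge\langle A\mathcal Rx,\mathcal Rx-p\rangle\ge0,$$
which is Condition 3.3.

If $x$ is a $(\delta,\varepsilon)$-solution for $A\circ\mathcal R$ on $\ell_2$, the corresponding $g$ has norm at most $\varepsilon$. So $\mathcal Rx$ is a $(2\delta,\varepsilon)$-solution for $A$ on the cone. Since $\mathcal R$ does not depend on the hidden indices, any algorithm for the first problem gives one for the second. □

**Remark 3.11.** Boundedness and the assumptions of [21] give no finite complexity bound for the classical accuracy measures. A point satisfying (1.2) with $g=Ax$ is a $(\delta,\varepsilon)$-solution for every $\delta$. For the residual, it therefore suffices to let $\delta\to0$ in Theorem 3.6 with a constant modulus.

For the dual gap, take case (a) with $b=1$ and $n$ even, and an algorithm with fewer than $n/2$ queries. Repeat its output $x$ as all the remaining points in Lemma 3.9. With probability at least $1-\eta$, we get $v_{S_i}(x)\le1$ for all $i>n/2$. The point $y=p_0-\sqrt{2/n}\sum_{i>n/2}d_i$ lies in $C\cap B(0,\|p_0\|)$ and satisfies
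$$A_0y=-\sqrt{2/n}\sum_{i>n/2}f_{S_i},\qquad\langle A_0y,x-y\rangle\ge\sqrt{n/2}=\|p_0\|/6.$$
After rescaling, an operator bounded by $G$ has $\sup_{y\in C\cap B(0,D)}\langle Ay,x-y\rangle\ge GD/6$, however large the prescribed number of queries is.

## 4. Illustrations

**Example 4.1.** Let $\omega(t)=Kt^\nu$ with $0\le\nu\le1$. Then $m=\lceil(K\delta^\nu/\varepsilon)^{2/(1+\nu)}\rceil$. For $K\delta^\nu\ge24\varepsilon$ and $D\ge24\delta$, our theorems give the following worst-case counts over pseudo-monotone operators and closed convex feasible sets.

| Class | Order of the upper bound | Lower bound matches up to |
|---|---|---|
| Bounded oscillation, $\nu=0$ | $K^2D^2/(\delta^2\varepsilon^2)$ | a constant |
| Hölder, $0<\nu\le1/2$ | $D^2(K/(\delta\varepsilon))^{2/(1+\nu)}$ | a constant |
| Hölder or Lipschitz, $1/2<\nu\le1$ | $D^2(K/(\delta\varepsilon))^{2/(1+\nu)}$ | logarithmic factors |

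The first row also applies to operators bounded by $K$. By Theorem 3.5, unbiased noise with the same second-moment bound does not change its order.

We now compare the first row with the monotone case. The argument is recursive regularization, an idea of Allen-Zhu [1] that Chen and Luo [4] adapted to minimax problems.

**Proposition 4.2.** *Let $A$ be monotone and continuous, with constant modulus $K\ge\varepsilon$. Suppose that (1.1) has a solution in $B(x_0,D)$, where $D\ge2\delta$. Then a $(\delta,\varepsilon)$-solution can be found with $O(K^2\varepsilon^{-2}\ln^3(D/\delta))$ evaluations.*

*Proof.* Put $J=\lceil\log_2(D/\delta)\rceil$, $r_j=2^{-j}D$ and $\eta=\varepsilon/(14J)$. Starting from $B_0=A$ and $a_0=x_0$, define
$$B_{j+1}x=B_jx+\eta(x-a_j)/r_j.$$
We construct $a_j\in C$ within distance $r_j$ of a solution $p_j$ of the VI for $B_j$.

A VI with a continuous strongly monotone operator on a nonempty closed convex set has a unique solution [12, Chapter III]. So $p_{j+1}$ exists. Adding the inequalities for $p_j$ and $p_{j+1}$ and using monotonicity gives $\langle p_{j+1}-a_j,p_j-p_{j+1}\rangle\ge0$. Hence $\|p_{j+1}-a_j\|\le r_j$.

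Write $B_{j+1}=A+\mu I+\text{constant}$, where $\eta/r_j\le\mu\le2\eta/r_j$. The iteration $w_{t+1}=P_C(w_t-B_{j+1}w_t/(\mu t))$, with $w_1=a_j$, satisfies
$$\|w_{t+1}-p_{j+1}\|^2\le(1-1/t)^2\|w_t-p_{j+1}\|^2+K^2/(\mu t)^2$$
by monotonicity of $A$. Thus $\|w_{t+1}-p_{j+1}\|\le K/(\mu\sqrt t)$, and $\lceil4K^2/\eta^2\rceil$ steps produce $a_{j+1}$. Moreover, $\|a_{j+1}-a_j\|\le3r_j/2$, so $\|a_J-a_j\|\le3r_j$.

Finally, run Algorithm 3.1 on $B_J$ from $a_J$ with tolerances $(\delta,\varepsilon/2)$. Here $\|a_J-p_J\|\le\delta$, and $B_J$ has modulus $K+2\eta t/\delta$. By Theorem 3.3, this costs $O(K^2/\varepsilon^2)$ evaluations, and every $y$ within $\delta$ of the output lies in $B(a_J,4\delta)$.

For these $y$ and all $j<J$, we have $\|y-a_j\|\le7r_j$. Hence $\|B_Jy-Ay\|\le7J\eta=\varepsilon/2$, and the output is a $(\delta,\varepsilon)$-solution for $A$. □

## 5. Conclusions

For $\omega(\delta)\ge24\varepsilon$ and $D\ge24\delta$, the worst-case cost of a $(\delta,\varepsilon)$-solution of a pseudo-monotone VI is $mD^2/\delta^2$. This is sharp up to a constant when $\omega(t)/\sqrt t$ is nonincreasing, and up to logarithms in general. One restarted extragradient method attains the bound for all moduli. For bounded continuous operators, passing from monotonicity to pseudo-monotonicity changes the dependence on $D/\delta$ from at most polylogarithmic to quadratic.

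Two questions remain open. The first is whether the logarithms in Theorem 3.6(b) can be removed. The second is the sharp order for pseudo-monotone operators when $C=H$, or when $C$ has diameter of order $D$. Our pseudo-monotone examples use an unbounded cone, and the operators in Corollary 3.10 are only shown to have a dual solution.

## References

[1] Allen-Zhu, Z.: How to make the gradients small stochastically: even faster convex and nonconvex SGD. In: NeurIPS (2018)

[2] Anagnostides, I., Farina, G., Sandholm, T., Zhang, B.H.: A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432 (2025)

[3] Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)

[4] Chen, L., Luo, L.: Near-optimal algorithms for making the gradient small in stochastic minimax optimization. J. Mach. Learn. Res. **25** (2024)

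[5] Cutkosky, A., Mehta, H., Orabona, F.: Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In: ICML (2023)

[6] Dang, C.D., Lan, G.: On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. Comput. Optim. Appl. **60**, 277–310 (2015)

[7] Ding, Y., Yuan, Y.: Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082 (2026)

[8] Ding, Y., Yuan, Y.: Deterministic oracle complexity for Goldstein stationarity in nonsmooth nonconvex optimization with constraints. arXiv:2611.06739 (2026)

[9] Goldstein, A.A.: Optimization of Lipschitz continuous functions. Math. Program. **13**, 14–22 (1977)

[10] Iusem, A.N.: An iterative algorithm for the variational inequality problem. Comput. Appl. Math. **13**, 103–114 (1994)

[11] Karamardian, S.: Complementarity problems over cones with monotone and pseudomonotone maps. J. Optim. Theory Appl. **18**, 445–454 (1976)

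[12] Kinderlehrer, D., Stampacchia, G.: An Introduction to Variational Inequalities and Their Applications. Academic Press, New York (1980)

[13] Konnov, I.V.: Combined Relaxation Methods for Variational Inequalities. Springer, Berlin (2001)

[14] Kornowski, G.: The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780 (2026)

[15] Kornowski, G., Shamir, O.: On the complexity of finding small subgradients in nonsmooth optimization. arXiv:2209.10346 (2022)

[16] Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekon. Mat. Metody **12**, 747–756 (1976)

[17] Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)

[18] Nesterov, Yu.: Dual extrapolation and its applications to solving variational inequalities and related problems. Math. Program. **109**, 319–344 (2007)

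[19] Nesterov, Yu.: Universal gradient methods for convex optimization problems. Math. Program. **152**, 381–404 (2015)

[20] Stonyakin, F., Gasnikov, A., Dvurechensky, P., Titov, A., Alkousa, M.: Generalized mirror prox algorithm for monotone variational inequalities: universality and inexact oracle. J. Optim. Theory Appl. **194**, 988–1013 (2022)

[21] Thong, D.V., Gibali, A.: Extragradient methods for solving non-Lipschitzian pseudo-monotone variational inequalities. J. Fixed Point Theory Appl. **21**, 20 (2019)

[22] Zhang, J., Lin, H., Jegelka, S., Sra, S., Jadbabaie, A.: Complexity of finding stationary points of nonconvex nonsmooth functions. In: ICML (2020)
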